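# Spectral Flatness Decides When a Fixed Transform Can Decorrelate KAN Inputs in Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autocorrelated lagged inputs make the Hessian of a Kolmogorov–Arnold Network (KAN) ill-conditioned, and the Discrete Cosine Transform (DCT) has been proposed as a remedy. We determine when any fixed linear transform, followed by standardization, can provide such a remedy. Suppose that the location and scale of the spectral features are not known in advance. Then a transform with bounded condition number exists if and only if the spectral flatness of every frequency band is bounded below. When it is, one explicit orthogonal transform of cost $O(p\log p)$ works for all window lengths $p$, including cases where the DCT fails. We also settle the two main kinds of strong autocorrelation. A differenced form of the transform handles positive real autoregressive poles, however close they are to one. For a cycle of unknown period and persistence $\rho$, the best condition number attainable by a fixed transform has order exactly $(1-\rho)^{-1}$. For Gaussian series, these results control the exact Hessian of a single-layer KAN at every grid size.

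## I. Introduction

Most neural approaches to time series forecasting (TSF) take a window of consecutive observations as input. Kolmogorov–Arnold Networks (KANs) [1] are attractive for this task, partly because they appear to suffer little from spectral bias. Wang, Siegel, Liu and Hou [2] supported this view by bounding the Hessian condition number of a single-layer KAN independently of the grid size. Their inputs have independent coordinates.

Zeng, Wang and Wang [3] observed that lagged inputs fall outside this setting. Under a closure approximation, they showed that the Hessian inherits the ill-conditioning of the autocorrelation matrix. They proposed applying the DCT to each window and standardizing the coefficients, and reported large gains on synthetic autoregressive data.

The appeal of this remedy is that the transform is fixed before the data are seen, and only $p$ variances have to be estimated. For which time series can such a remedy work, and which transform should be used? The earlier guarantees known to us concern particular transforms and particular spectra.

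In this paper, we answer both questions, allowing all invertible linear transforms. The deciding quantity is spectral flatness, the ratio of the geometric to the arithmetic mean of the spectrum. Our contributions are the following.

- We prove a lower bound for every fixed transform. If nearly all the variance lies on a small set of frequencies at an unknown position, no transform can succeed (Theorem 1).
- We prove that a single orthogonal transform succeeds whenever the flatness of every band is bounded below (Theorem 2). Together, the two results give a necessary and sufficient condition (Theorem 3).
- We show that arbitrarily strong autocorrelation from positive real poles can be removed (Theorem 4). For cycles of unknown period, a fixed transform can reduce the condition number only to the order of its square root, and the DCT attains this limit (Theorem 5).

## II. Background

### A. KANs

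A single-layer KAN with input $Z\in\mathbb R^p$ computes
$$\sum_{j=1}^p f_j(Z_j),\qquad f_j=\sum_l c_{jl}B_l,$$
where the $B_l$ are fixed basis functions, usually B-splines. The Hessian $M$ of half the population squared error satisfies
$$c^\top Mc=\mathbb E\Big(\sum_j f_j(Z_j)\Big)^2 .$$
Its effective condition number $\kappa_{\rm TSF}(M)$ is the ratio of its largest eigenvalue to its smallest nonzero eigenvalue.

For a Gaussian vector $Z$ with correlation matrix $R$, Guo and Zhang [4, Corollary 1] proved that all square-integrable $f_j$ satisfy
$$\lambda_{\min}(R)\sum_j\operatorname{Var}f_j(Z_j)\le \operatorname{Var}\sum_j f_j(Z_j)\le\lambda_{\max}(R)\sum_j\operatorname{Var}f_j(Z_j).\tag{1}$$

### B. Fixed Transforms

The DCT [5] has rows proportional to $\cos(\theta_k(t-\frac12))$, where $\theta_k=\pi k/p$ and $0\le k<p$. Fourier-type transforms asymptotically decorrelate many stationary series in a normalized Hilbert–Schmidt sense [6]. This does not control extreme eigenvalues.

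Condition-number results are more specific. Beaufays [7] showed that the standardized DCT has limiting eigenvalue spread $1+\rho$ for an AR(1) series with coefficient $\rho\in[0,1)$. Noutsos, Serra-Capizzano and Vassalos [8] obtained bounded condition numbers for sine-transform preconditioning when the spectrum has a single zero at the origin, of order at most two. For higher orders their result allows diverging eigenvalues. Thornton [9] studies fast transforms matched to an autoregressive model, and observes that Fourier whitening fails at the ends of the window.

Our transform is a discrete form of the local cosine basis of Coifman and Meyer on a Whitney partition [10], implemented as a lapped transform [11]. Israel [12] used that basis to approximately diagonalize time-frequency localization operators, with additive errors. The new points here are the two-sided relative bound and the proof that no other fixed transform has a larger range, in the sense of Theorem 3.

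### C. Spectral Flatness

The flatness of a density $w$ on an interval $I$ is
$$\operatorname{flat}_I(w)=\frac{\exp\big(|I|^{-1}\int_I\log w\big)}{|I|^{-1}\int_I w}\in[0,1].$$
By the Szegő–Kolmogorov theorem [13], the flatness of a whole spectrum is the fraction of the variance left by the best linear one-step forecast. A uniform lower bound over all intervals is Hruščev's form [14] of Muckenhoupt's $A_\infty$ condition.

Our upper bound uses the weighted square-function methods of Gundy and Wheeden [15] and of Aleman and Peláez [16]. It also uses a reduction to dyadic martingales in the manner of Chang, Wilson and Wolff [17]. The use of subharmonicity in our lower bound was suggested by complex interpolation of families of norms [18].

## III. Fixed Transforms for KANs in Time Series Forecasting

### A. Problem Setup and Notation

Let $(x_t)$ be a real, centered, stationary series with autocovariance $r(t)=\int e^{it\theta}d\mu(\theta)$. The spectral measure $\mu$ is finite, even and nonzero. Write $w$ for the density of its absolutely continuous part with respect to $d\theta/2\pi$.

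A window $X$ of length $p$ has Toeplitz covariance matrix $T_p(\mu)$. For $v\in\mathbb R^p$, put
$$\hat v(\theta)=\sum_{t=1}^p v(t)e^{it\theta},\qquad Q_\mu(v)=v^\top T_p(\mu)v=\int|\hat v|^2d\mu .$$
We also identify $v$ with the polynomial $\sum_t v(t)z^t$, where $z=e^{i\theta}$ on the unit circle.

Let $A$ be a real invertible matrix with rows $u_n$. Let $Z$ be the coordinate-wise standardization of $AX$, with correlation matrix $R$. Define
$$\kappa(A,\mu)=\lambda_{\max}(R)/\lambda_{\min}(R),$$
with $\kappa=\infty$ if $T_p(\mu)$ is singular. The extreme eigenvalues are the best constants in
$$\lambda_{\min}(R)\sum_n c_n^2Q_\mu(u_n)\le Q_\mu\Big(\sum_n c_nu_n\Big)\le\lambda_{\max}(R)\sum_n c_n^2Q_\mu(u_n).\tag{2}$$

The following consequence of (1) connects this quantity to KAN training.

**Proposition 1 (Exact Hessian comparison).** *Let the series be Gaussian and the $B_l$ be square-integrable under $N(0,1)$. Let $M$ be the Hessian for the input $Z$, and $M_0$ the Hessian for independent standard normal inputs. Then*
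$$\lambda_{\min}(R)M_0\preceq M\preceq\lambda_{\max}(R)M_0,\qquad \kappa_{\rm TSF}(M)\le\kappa(A,\mu)\,\kappa_{\rm TSF}(M_0).$$
*Both constants in the first comparison are attained if the span of the $B_l$ contains the identity function.*

*Proof.* Add $(\sum_j\mathbb Ef_j(Z_j))^2$ to (1) and use $\lambda_{\min}(R)\le1\le\lambda_{\max}(R)$. Linear $f_j$ attain the constants. ∎

We need three further definitions.

- The **band flatness** $\gamma(\mu)$ is the infimum of $\operatorname{flat}_I(w)$ over intervals $I\subset[0,\pi]$. We set $\gamma(\mu)=0$ if $\mu$ has a singular part or $w$ vanishes on a set of positive measure.
- The **modulation** $\mu_\alpha$ is the spectral measure with autocovariance $r(t)\cos\alpha t$. It is the average of the translates of $\mu$ by $\pm\alpha$.
- Let $I\subset[0,\pi]$ be a closed interval of positive length with $\mu(I)>0$. The **sub-band** $\mu^I$ is obtained by stretching $\mu|_I$ affinely onto $[0,\pi]$, symmetrizing, and normalizing to mass one.

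Modulation changes the location of a spectral feature, and taking a sub-band changes its scale.

### B. A Lower Bound for Every Fixed Transform

A known spectrum can be whitened by its own eigenvectors. The difficulty appears as soon as its position on the frequency axis is unknown.

**Theorem 1 (Lower bound).** *If $\mu$ has mass one, then*
$$\liminf_{p\to\infty}\ \inf_{A\in GL_p(\mathbb R)}\ \sup_\alpha\ \kappa(A,\mu_\alpha)\ \ge\ \Big(32\int_{-\pi}^{\pi}\log(1+w)\,\frac{d\theta}{2\pi}\Big)^{-1}.$$
*The right side is infinite when $\mu$ is singular.*

*Proof.* See Appendix B. ∎

### C. The Whitney Cosine Transform

Fix a $C^\infty$ function $\beta$ with $\beta=0$ on $(-\infty,-1]$, $\beta=1$ on $[1,\infty)$, and $\beta(s)^2+\beta(-s)^2=1$. For $p\ge3$, choose $m$ with $3\cdot2^m\le p<6\cdot2^m$. Cut $[0,p]$ at
$$0,\ 1,\ 2,\ 4,\dots,2^m,\quad p-2^m,\dots,p-2,\ p-1,\ p .$$
Give each cut $a$ the overlap $\eta_a=\frac14\max(1,\min(a,p-a))$. A block $[a,b]$ of length $\ell$ contributes the $\ell$ rows
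$$u(t)=\sqrt{\frac2\ell}\;\beta\Big(\frac{t-\frac12-a}{\eta_a}\Big)\,\beta\Big(\frac{b-t+\frac12}{\eta_b}\Big)\cos\big(\xi_u(t-\tfrac12-a)\big),\tag{3}$$
where $\xi_u=\pi(k+\frac12)/\ell$ and $0\le k<\ell$. We call the resulting matrix $W_p$ the Whitney cosine transform. Its blocks are long in the middle of the window and short near the ends.

To see that $W_p$ is orthogonal, place sample $t$ at position $t-\frac12$. At each cut $a$ and each half-integer $0<s<\eta_a$, multiply the pair of samples at $(a+s,a-s)$ by the rotation
$$\begin{pmatrix}\beta(s/\eta_a)&\beta(-s/\eta_a)\\-\beta(-s/\eta_a)&\beta(s/\eta_a)\end{pmatrix}.$$
These pairs are disjoint. Then apply the orthogonal DCT-IV on each block. The cosine in (3) is even about $a$ and odd about $b$, so the composition has exactly the rows (3). This factorization costs $O(p\log p)$ operations.

**Theorem 2 (Universal upper bound).** *For every $\gamma>0$ there is $K(\gamma)<\infty$ such that*
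$$\kappa(W_p,\mu)\le K(\gamma)\qquad\text{for all }p\ge3\text{ and all }\mu\text{ with }\gamma(\mu)\ge\gamma .$$

*Proof.* See Appendix C. ∎

The matrix $W_p$ depends on neither $\mu$ nor $\gamma$. We can now state the main result.

**Theorem 3 (Characterization).** *Let $\mathcal S$ be any family of spectral measures. Let $\mathcal S^*$ consist of all $(\mu^I)_\alpha$ with $\mu\in\mathcal S$. The following are equivalent.*

*(a) There are invertible matrices $A_p$ with $\liminf_{p\to\infty}\sup_{\nu\in\mathcal S^*}\kappa(A_p,\nu)<\infty$.*

*(b) $\inf_{\mu\in\mathcal S}\gamma(\mu)>0$.*

*(c) $\sup_{p\ge3}\sup_{\nu\in\mathcal S^*}\kappa(W_p,\nu)<\infty$.*

*Proof.* Clearly (c) implies (a).

Assume (a), and let $K$ be the lower limit. Suppose that $E\subset I$ satisfies $|E|\le\eta|I|$ and $\mu(E)>(1-\eta)\mu(I)$. Let $w^I$ be the density of the absolutely continuous part of $\mu^I$. Use $\log(1+y)\le\sqrt y$ on the symmetrized image of $E$, and $\log(1+y)\le y$ elsewhere. By Cauchy–Schwarz,
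$$\int\log(1+w^I)\frac{d\theta}{2\pi}\le\sqrt\eta+\eta\le2\sqrt\eta .$$
Theorem 1 gives $K\ge1/(64\sqrt\eta)$. So no such $E$ exists for $\eta=(65K)^{-2}$, and Lemma 1 of Appendix A gives (b).

Assume (b). We have $\gamma(\mu^I)\ge\gamma(\mu)$. By Lemma 1, the periodic densities $w^I$ have flatness bounded below on all real intervals. The bound survives translation. It also survives addition, because the geometric mean is superadditive. Thus $\gamma$ is bounded below on $\mathcal S^*$, and Theorem 2 gives (c). ∎

### D. Strong Autocorrelation

The flatness of an AR(1) spectrum is $1-\rho^2$, which tends to zero as $\rho\to1$. The outcome then depends on whether the position of the peak is known.

A peak at frequency zero can be handled by differencing. Fix $d\ge1$ and let $n=p-d\ge3$. Fix a smooth function $\varphi_0$ supported on $[0,1]$ and positive inside. Let $\varphi\in\mathbb R^n$ be proportional to $(\varphi_0(t/n))_t$, with sum one. Define $W_p^{(d)}$ to have the rows
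$$(1-z)^i\varphi\quad(0\le i<d),\qquad (1-z)^du\quad(u\text{ a row of }W_n).$$
Thus we transform the $d$-th differences and keep $d$ tapered averages. Put $W_p^{(0)}=W_p$.

**Theorem 4 (Persistent trends).** *The matrix $W_p^{(d)}$ is invertible. If $\gamma(|1-z|^{2d}\mu)\ge\gamma>0$, then*
$$\kappa(W_p^{(d)},\mu)\le K(\gamma,d)\qquad\text{for all }p\ge d+3 .$$

*Proof.* See Appendix D. ∎

For a peak at an unknown frequency, consider the stochastic cycle $\mu_{\rho,\alpha}$, with autocovariance $\rho^{|t|}\cos\alpha t$. Without a transform, its condition number tends as $p\to\infty$ to the ratio of the maximum to the minimum of its density. This ratio has order $(1-\rho)^{-2}$.

**Theorem 5 (Square-root barrier for cycles).** *There is an absolute constant $C$ such that, for $0\le\rho<1$ and $p\ge\max(3,(1-\rho)^{-1})$,*
$$\frac1{32(1-\rho)}\ \le\ \inf_{A\in GL_p(\mathbb R)}\sup_\alpha\kappa(A,\mu_{\rho,\alpha})\ \le\ \sup_\alpha\kappa({\rm DCT}_p,\mu_{\rho,\alpha})\ \le\ \frac C{1-\rho}.$$
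*The lower bound holds for every $p\ge3$.*

*Proof.* Appendix B gives the lower bound and Appendix E the upper bound. ∎

### E. Discussion

For a Gaussian series covered by Theorem 2 or 4, Proposition 1 gives
$$K^{-1}M_0\preceq M\preceq KM_0 .$$
Every Hessian eigenvalue is therefore within a constant factor of its value for independent inputs. The constant does not depend on the window, the grid or the spline degree, and no closure approximation is used.

Theorems 1–5 concern covariances and hold for every stationary series of finite variance. Proposition 1 is restricted to one layer and Gaussian inputs. We make no claim about the training dynamics of deeper networks, and we have not optimized the constants.

The experiments of [3] involve a second effect. Their two target directions are proportional to the DCT rows with $k=0$ and $k=2p/3$, so their target is additive in DCT coordinates. Our results concern decorrelation alone and do not depend on the target.

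## IV. Examples

### A. Series Covered by the Theorems

Let $b$ be a nonzero real polynomial of degree at most $q$, and let $\rho_1,\dots,\rho_d\in[0,1)$. Consider
$$w=w_0\,\frac{|b(z)|^2}{\prod_{i=1}^d|1-\rho_iz|^2},\qquad\gamma(w_0)>0 .$$
Each factor $|z-\zeta|$ of $|b|$ is comparable to a multiple of $a+\operatorname{dist}(\theta-\arg\zeta,2\pi\mathbb Z)$ for some $a\ge0$. Each ratio $|1-z|/|1-\rho_iz|$ is comparable to $\theta/(1-\rho_i+\theta)$ on $[0,\pi]$.

For both kinds of function, the geometric mean on any interval is at least an absolute constant times the maximum. Geometric means multiply, so
$$\gamma(|1-z|^{2d}w)\ge c^{\,q+d}\gamma(w_0)$$
with an absolute $c>0$. Hence $\kappa(W_p^{(d)},w)$ is bounded in terms of $q$, $d$ and $\gamma(w_0)$ only.

This covers all MA($q$) series, wherever their roots lie, and all positive real poles, however close to one. It also covers long memory at any frequency $\theta_0$: take $w_0=|\theta-\theta_0|^{-a}$ on $[0,\pi]$ with $0<a<1$.

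### B. Two Series on Which the DCT Fails

Let $\mathbf c_k$ be the rows of the DCT, let $p\ge4$, and let $\epsilon_t$ be unit white noise.

*Differenced noise.* For $x_t=\epsilon_t-\epsilon_{t-1}$ we have $T_p=L+e_1e_1^\top+e_pe_p^\top$, where $L\mathbf c_k=4\sin^2(\theta_k/2)\mathbf c_k$. Since $T_p\succeq e_1e_1^\top$,
$$\kappa({\rm DCT}_p,\mu)\ge\lambda_{\max}(R)\ge\sum_{k\le\sqrt p}\frac{\mathbf c_k(1)^2}{\theta_k^2+4/p}\ge\frac{\sqrt p}{14}.$$
By Theorem 2, $\kappa(W_p,\mu)$ is bounded.

*A smooth trend.* Let $x_t=2\rho x_{t-1}-\rho^2x_{t-2}+\epsilon_t$, and let $\rho\uparrow1$ with $p$ fixed. The variance of the first differences diverges, while that of the second differences stays bounded.

The rows $\mathbf c_1$ and $\mathbf c_3$ annihilate constants but not linear trends. Each of these two coefficients is therefore a nonzero multiple of $x_2-x_1$ plus a term of bounded variance. Their correlation tends to $\pm1$, so $\kappa({\rm DCT}_p,\mu)\to\infty$. By Theorem 4, $\kappa(W_p^{(2)},\mu)$ is bounded uniformly in $\rho$ and $p\ge5$.

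## V. Conclusion

When the location and scale of spectral features are unknown, a fixed transform can restore bounded conditioning exactly when band flatness is bounded below. The Whitney cosine transform succeeds in every such case, and its differenced form also removes persistent trends. Strong cycles of unknown period defeat every fixed linear transform. For them, a linear transform must be chosen with knowledge of the spectrum.

## Appendix A. Facts About Band Flatness

**Lemma 1.** *The following are equivalent, with each constant depending only on the other.*

*(i) $\gamma(\mu)\ge\gamma>0$.*

*(ii) For some $\eta\in(0,\frac12)$, every closed interval $I\subset[0,\pi]$ and every Borel $E\subset I$ with $|E|\le\eta|I|$ satisfy $\mu(E)\le(1-\eta)\mu(I)$.*

*They imply that the periodic density $w$ satisfies, for all intervals $I\subset\mathbb R$ and all Borel $E\subset I$,*
$$\operatorname{flat}_I(w)\ge\gamma',\qquad \frac{w(E)}{w(I)}\le C\Big(\frac{|E|}{|I|}\Big)^\delta,\qquad w(2I)\le Cw(I).\tag{4}$$
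*Here $w(E)=\int_Ew$, and the positive constants $\gamma',C,\delta$ depend only on $\gamma$.*

*Proof.* If a density violates (ii) on $I$, Jensen's inequality on $E$ and on $I\setminus E$ gives $\operatorname{flat}_I(w)\le2\sqrt\eta$. So (i) implies (ii).

Assume (ii). A singular part would carry nearly all the mass of small intervals around its typical points, so there is none. A density point of $\{w=0\}$ would give an interval of mass zero. Enlarging that interval repeatedly by the factor $1+\eta$ would force $\mu=0$. Hence $w>0$ almost everywhere.

Condition (ii) extends to all real intervals with $\eta/6$ in place of $\eta$. Suppose first that an interval contains no full half-period $[k\pi,(k+1)\pi]$. Then it has at most two pieces in such half-periods. By symmetry, the longer piece carries at least half of the length and half of the mass, and we apply (ii) to it.

If instead the interval contains $n\ge1$ full half-periods, it lies within $3n$ of them. The set $E$ occupies a fraction at most $\eta$ of at least $n/2$ of the full ones, and we apply (ii) to those.

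For weights on $\mathbb R$, this extended condition is one of the classical equivalent forms of $A_\infty$, and it implies (4) quantitatively [19, Section 7.3]. In particular, (i) holds. ∎

## Appendix B. Lower Bounds

Write $\langle\cdot\rangle$ for the average over $\alpha\in[0,2\pi)$. Fix $A$, and suppose that $K=\sup_\alpha\kappa(A,\mu_\alpha)$ is finite. Let $u_n$ be the rows of $A$ and $v_n$ the columns of $A^{-1}$, so that $\sum_nv_nu_n^\top=I$.

Put $T_\alpha=T_p(\mu_\alpha)$, and let $R_\alpha$ be the corresponding correlation matrix of $AX$. Define
$$b_n(\alpha)=\lambda_{\min}(R_\alpha)\,u_n^\top T_\alpha u_n .$$
Then $\operatorname{diag}(b_n)\preceq AT_\alpha A^\top\preceq K\operatorname{diag}(b_n)$. Hence, for all complex vectors $f$ and $y$,
$$\sum_nb_n(\alpha)|v_n^\top f|^2\le f^*T_\alpha f,\qquad\sum_n\frac{|u_n^\top y|^2}{b_n(\alpha)}\le K\,y^*T_\alpha^{-1}y.\tag{5}$$

### A. An Analytic Family of Test Vectors

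We have $T_\alpha=\frac12(T_\alpha^++T_\alpha^-)$, where the matrices $T_\alpha^\pm=(r(s-t)e^{\pm i(s-t)\alpha})_{s,t}$ are positive semidefinite with unit diagonal. Let $y_\alpha=T_\alpha^+e_1$. Cauchy–Schwarz gives
$$|f^*y_\alpha|^2\le f^*T^+_\alpha f\le2f^*T_\alpha f,$$
so $y_\alpha^*T_\alpha^{-1}y_\alpha\le2$. Put $\phi_n(\alpha)=u_n^\top y_\alpha$. By (5),
$$\sum_n|\phi_n(\alpha)|^2/b_n(\alpha)\le2K.\tag{6}$$
The function
$$\phi_n(\alpha)=\sum_{t=1}^pu_n(t)\,r(t-1)\,e^{i(t-1)\alpha}$$
is a polynomial in $e^{i\alpha}$ with constant term $u_n(1)$.

Let $f_\alpha\in\mathbb R^p$ be any continuous family. Put $\psi_n(\alpha)=v_n^\top f_\alpha$ and $D_1=\langle f_\alpha^\top T_\alpha f_\alpha\rangle$. By (5), (6) and Cauchy–Schwarz,
$$\sum_n\langle|\psi_n\phi_n|\rangle\le\sqrt{2KD_1}.\tag{7}$$

### B. Proof of Theorem 1

Put $D_2=\langle|f_\alpha-e_1|^2\rangle$. Since $\langle T_\alpha\rangle=I$, averaging (5) gives $\sum_n\langle b_n\rangle|v_n^\top f|^2\le|f|^2$ for every fixed $f$. Apply this to each $f_\alpha-e_1$, and apply Cauchy–Schwarz to the average of (6). We obtain
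$$\sum_n\langle b_n\rangle\langle|\psi_n-v_n(1)|\rangle^2\le D_2,\qquad\sum_n\frac{\langle|\phi_n|\rangle^2}{\langle b_n\rangle}\le2K.\tag{8}$$

The square root of the modulus of a polynomial is subharmonic. Therefore
$$|u_n(1)v_n(1)|^{1/2}\le\langle|v_n(1)\phi_n|^{1/2}\rangle\le\langle|\psi_n\phi_n|\rangle^{1/2}+\big(\langle|\psi_n-v_n(1)|\rangle\langle|\phi_n|\rangle\big)^{1/2}.$$
Square this and sum over $n$. Since $\sum_nu_n(1)v_n(1)=1$, (7) and (8) give
$$1\le2\sqrt{2KD_1}+2\sqrt{2KD_2}\le4\sqrt{K(D_1+D_2)}.\tag{9}$$

Choose $f_\alpha=(I+T_\alpha)^{-1}e_1$. Then
$$D_1+D_2=\big\langle1-[(I+T_\alpha)^{-1}]_{11}\big\rangle,$$
which does not depend on $A$. This matrix entry is the reciprocal of the prediction error, from $p-1$ past values, for the spectral measure $d\theta/2\pi+\mu_\alpha$. By the Szegő–Kolmogorov theorem, that error tends to $\exp\int\log(1+w_\alpha)\,d\theta/2\pi$, where $w_\alpha=\frac12(w(\cdot-\alpha)+w(\cdot+\alpha))$.

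Dominated convergence and $1-e^{-y}\le y$ now give
$$\lim_{p\to\infty}(D_1+D_2)\le\Big\langle\int\log(1+w_\alpha)\frac{d\theta}{2\pi}\Big\rangle\le2\int\log(1+w)\frac{d\theta}{2\pi}.$$
With (9), this proves the theorem. ∎

### C. The Lower Bound in Theorem 5

Take $r(t)=\rho^{|t|}$ and $f_\alpha=(1,-2\rho\cos\alpha,\rho^2,0,\dots,0)^\top$. Direct expansion gives $f_\alpha^\top T_\alpha f_\alpha=1-\rho^4$.

The function $e^{i\alpha}\psi_n$ is a polynomial in $e^{i\alpha}$ of degree at most two, with middle coefficient $v_n(1)+\rho^2v_n(3)$. By factorization and Jensen's formula, this coefficient has modulus at most $2\exp\langle\log|\psi_n|\rangle$. Likewise $|u_n(1)|\le\exp\langle\log|\phi_n|\rangle$. Hence, by (7),
$$1=\sum_nu_n(1)\big(v_n(1)+\rho^2v_n(3)\big)\le2\sum_n\langle|\psi_n\phi_n|\rangle\le2\sqrt{2K(1-\rho^4)}.$$
Since $1-\rho^4\le4(1-\rho)$, we get $K\ge1/(32(1-\rho))$. ∎

## Appendix C. Proof of Theorem 2

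Constants in $\lesssim$ and $\asymp$ depend only on $\gamma$ and the fixed cutoff $\beta$. Angular distances are taken modulo $2\pi$.

Let $w_\ell(\theta)$ be the average of $w$ over $[\theta-1/\ell,\theta+1/\ell]$. For a row $u$ in a block of length $\ell$, put $\omega_u=w_\ell(\xi_u)$. We prove
$$Q_\mu\Big(\sum_uc_uu\Big)\asymp\sum_uc_u^2\,\omega_u.\tag{10}$$
Taking a single row gives $Q_\mu(u)\asymp\omega_u$. The theorem then follows from (2).

### A. Localization

Call the middle block and the blocks before it *left blocks*. Number them $j=0,\dots,m+1$. Their lengths satisfy $2^{j-1}\le\ell_j<2^{j+1}$.

As a function of real $t$, the window in (3) for a left block is supported in $[\ell/8,3\ell]$. Its $i$-th derivative is $O_i(\ell^{-i})$. The remaining blocks have the same properties after the reversal $t\mapsto p+1-t$, which preserves $Q_\mu$. The phase of the cosine plays no role below. It therefore suffices to treat left blocks.

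By doubling in (4), there is an integer $s$ with
$$w_\ell(\theta)\lesssim(1+\ell|\theta-\theta'|)^sw_\ell(\theta').$$
Define
$$H_u(\theta)=\sum_\pm(1+\ell|\theta\pm\xi_u|)^{-s-2}.$$
The frequencies in a block are $\pi/\ell$ apart, and $w$ is even. Summing over intervals of length $1/\ell$ gives
$$\int H_u\lesssim\frac1\ell,\qquad\int H_uw\lesssim\frac{\omega_u}\ell,\qquad\sum_uH_u(\theta)\,\omega_u^\sigma\lesssim w_\ell(\theta)^\sigma\quad(\sigma=-1,0,1).\tag{11}$$
The last sum is over one block.

Let $g$ be smooth on $[\ell/8,3\ell]$, with $|g^{(i)}|\lesssim\ell^{-i}$ for $i\le s+2$. Summation by parts $s+2$ times gives
$$\Big|\sum_tg(t)u(t)e^{it\theta}\Big|\lesssim\sqrt\ell\,H_u(\theta).\tag{12}$$

### B. Lower Bound in (10)

Let $f(z)=\sum_{t=1}^pv(t)z^t$ be arbitrary, and put $c_u=u^\top v$.

Let $(\log w)_I$ be the mean of $\log w$ on $I$. Since $y_+\le e^y$, the mean of $(\log w-(\log w)_I)_+$ on $I$ is at most $1/\gamma'$. Hence $\|\log w\|_{\rm BMO}\le2/\gamma'$.

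Let $h$ be the outer function with $|h|^2=w$ on the circle. Then $F=fh$ satisfies $\|F\|_{H^2}^2=Q_\mu(v)$. We use three standard facts [20, Chapters II and VI]. Here $P[g]$ is the Poisson extension and $dA$ is area measure on the disc.

1. $\int|F'|^2(1-|z|)\,dA\lesssim\|F\|_{H^2}^2$.
2. $\int|F|^2|\nabla P[g]|^2(1-|z|)\,dA\lesssim\|g\|_{\rm BMO}^2\|F\|_{H^2}^2$.
3. $|P[g](z)-g_I|\lesssim\|g\|_{\rm BMO}$ when the arc $I$ is centered at $z/|z|$ and $|I|\asymp1-|z|$.

We have $f'h=F'-F(\log h)'$ and $|(\log h)'|=\frac12|\nabla P[\log w]|$. The first two facts therefore give
$$\int|f'h|^2(1-|z|)\,dA\lesssim Q_\mu(v).\tag{13}$$

Fix a left block $j$ of length $\ell$, and a radius $\varrho\in[1-2^{-j-1},1-2^{-j-2}]$. The third fact and (4) give
$$w_\ell(\theta)\lesssim|h(\varrho e^{i\theta})|^2.$$
On $|z|=\varrho$, the function $zf'(z)$ has Fourier coefficients $t\varrho^tv(t)$. Parseval's identity and (12), with $g(t)=(\ell/t)\varrho^{-t}$, yield
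$$|c_u|\lesssim\ell^{-1/2}\int|f'(\varrho e^{i\theta})|H_u(\theta)\,d\theta .$$
By Cauchy–Schwarz and (11),
$$\sum_{u\in\text{block }j}c_u^2\omega_u\lesssim\ell^{-2}\int|f'(\varrho e^{i\theta})|^2w_\ell(\theta)\,d\theta\lesssim\ell^{-2}\int|(f'h)(\varrho e^{i\theta})|^2d\theta .$$
Average over $\varrho$. The result is bounded by a constant times the part of the integral in (13) over the corresponding annulus. These annuli have disjoint interiors, so summing over $j$ gives $\sum c_u^2\omega_u\lesssim Q_\mu(v)$ for the left blocks. Reversing $v$ gives the same for the other blocks.

### C. Upper Bound in (10)

We use the theorem of Gundy and Wheeden [15] in the following form. Suppose $w$ satisfies (4). Then every finite sequence of dyadic martingale differences $d_n$, taken with respect to Lebesgue measure on the circle, satisfies
$$\int\Big|\sum_nd_n\Big|^2w\lesssim\sum_n\int|d_n|^2w.\tag{14}$$
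The same holds for a translated dyadic grid, since (4) is translation invariant.

For a left block $j$, with sums over its rows, put
$$f_j=\sum_uc_u\hat u,\qquad S_j=\sqrt{\ell_j}\sum_u|c_u|H_u .$$
The function $S_j$ varies by at most a constant factor on arcs of length $2\pi2^{-j}$. Cauchy–Schwarz and (11) give
$$\int S_j^2w\lesssim\sum_{u\in\text{block }j}c_u^2\omega_u.\tag{15}$$
Let $G_j$ be the periodic antiderivative of $f_j$ with mean zero. By (12),
$$|G_j^{(q)}|\lesssim2^{j(q-1)}S_j\qquad(q=0,1,2).$$

Let $\chi(\theta)=\frac23(1-\cos\theta)$, and split
$$f_j=a_j+\tilde a_j,\qquad a_j=\big(\chi(2^j\theta)G_j\big)',\qquad\tilde a_j=\big((1-\chi(2^j\theta))G_j\big)' .$$
The function $\chi(2^j\theta)$ vanishes on $2\pi2^{-j}\mathbb Z$. So $a_j$ has mean zero on every dyadic arc of generation $j$. The same function equals one on $2\pi/3+2\pi2^{-j}\mathbb Z$. So $\tilde a_j$ has the same property for the grid translated by $2\pi/3$. Moreover $|a_j'|+|\tilde a_j'|\lesssim2^jS_j$.

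Let $\Delta_n$ be the difference between the conditional expectations on generations $n$ and $n-1$. The mean-zero property and the derivative bound give
$$a_j=\sum_{k\ge1}\Delta_{j+k}a_j,\qquad|\Delta_{j+k}a_j|\lesssim2^{-k}S_j .$$
For each fixed $k$, the functions $(\Delta_{j+k}a_j)_j$ are martingale differences. By (14),
$$\Big\|\sum_ja_j\Big\|_{L^2(w)}\le\sum_{k\ge1}\Big\|\sum_j\Delta_{j+k}a_j\Big\|_{L^2(w)}\lesssim\sum_{k\ge1}2^{-k}\Big(\sum_j\int S_j^2w\Big)^{1/2}.$$
The same bound holds for the $\tilde a_j$, and for the remaining blocks after reversal. The triangle inequality and (15) complete the proof of (10). ∎

## Appendix D. Proof of Theorem 4

The case $d=0$ is Theorem 2, so let $d\ge1$. Constants may now depend on $d$ and $\varphi_0$. Put
$$\nu=|1-z|^{2d}\mu,\qquad J=[-1/p,1/p],\qquad m_i=\int_J\theta^{2i}d\mu .$$
Then $m_d\asymp\nu(J)$ and $m_{i+1}\le p^{-2}m_i$.

The polynomial $\varphi$ equals one at $z=1$. So every $f\in\mathbb R^p$ has a unique expansion
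$$f=\sum_{i<d}c_i(1-z)^i\varphi+(1-z)^dg,\qquad g\in\mathbb R^n,\tag{16}$$
where the $c_i$ are the Taylor coefficients of $f/\varphi$ in powers of $1-z$. This proves invertibility. We claim that
$$c_i^2\,Q_\mu((1-z)^i\varphi)\lesssim Q_\mu(f)\qquad(i<d).\tag{17}$$
Given the claim, the triangle inequality in (16) yields
$$Q_\mu(f)\asymp\sum_{i<d}c_i^2Q_\mu((1-z)^i\varphi)+Q_\nu(g).$$
Theorem 2 for $\nu$, together with $Q_\nu(u)=Q_\mu((1-z)^du)$, then finishes the proof. It remains to prove (17).

*Step 1: the tapered averages.* Summation by parts gives $|\hat\varphi(\theta)|\lesssim_N(1+p|\theta|)^{-N}$ for every $N$. Outside $J$ we have $|1-z|^{2i}d\mu\lesssim p^{2(d-i)}d\nu$. Since $\nu$ is doubling,
$$Q_\mu((1-z)^i\varphi)\lesssim m_i+p^{2(d-i)}\nu(J)\lesssim m_i.\tag{18}$$

*Step 2: a pointwise bound.* Let $P=(d+1)p$, and expand $y\in\mathbb R^P$ in the rows of $W_P$. By (12) and reversal, $|\hat u^{(k)}|\lesssim P^k\sqrt\ell H_u$ for $k\le d$. Apply Cauchy–Schwarz, (10) for $\nu$, and (11) with $\sigma=-1$. This gives
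$$|\hat y^{(k)}(\theta)|^2\lesssim P^{2k}Q_\nu(y)\sum_{\text{blocks}}\frac1{\nu([\theta-1/\ell,\theta+1/\ell])}.$$
For $\theta\in J$, (4) bounds each summand by a constant times $(\ell/P)^\delta/\nu(J)$. The block lengths grow geometrically from each end, so
$$\nu(J)\sup_J|\hat y^{(k)}|^2\lesssim p^{2k}Q_\nu(y)\qquad(k\le d).\tag{19}$$

*Step 3: the Taylor remainder.* Let $q(z)=\big(p^{-1}\sum_{t=0}^{p-1}z^t\big)^d$. On the circle, $|q|\,|1-z|^d\le(2/p)^d$. Hence $Q_\nu(qf)\lesssim p^{-2d}Q_\mu(f)$.

On $J$ we have $|q|\ge(\cos1)^d$, so the $k$-th angular derivative of $1/q$ is $O(p^k)$. Apply (19) to $y=qf$ and use the Leibniz rule. We obtain
$$m_d\sup_J|\hat f^{(d)}|^2\lesssim Q_\mu(f).$$
Therefore the Taylor polynomial $V(\theta)=\sum_{k<d}a_k\theta^k$ of $\hat f$ at zero satisfies
$$\int_J|V|^2d\mu\lesssim Q_\mu(f).$$

*Step 4: the Taylor coefficients.* On an interval $I=[\tau,2\tau]\subset J$, the density of $\mu$ is comparable to $\tau^{-2d}$ times that of $\nu$. Its flatness on $I$ is therefore bounded below.

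Factoring $V$ shows that the geometric mean of $|V|$ on $I$ is at least a constant times $\max_I|V|$. By scaling and equivalence of norms, $\max_I|V|\gtrsim|a_k|\tau^k$. Jensen's inequality now gives
$$\int_I|V|^2d\mu\gtrsim|a_k|^2\tau^{2k}\mu(I).$$
Sum over the dyadic intervals of $J$ on both sides of zero, and add any atom at zero. The result is $|a_k|^2m_k\lesssim Q_\mu(f)$.

Finally, $\hat\varphi(0)=1$ and $|\hat\varphi^{(k)}(0)|\le p^k$. Hence $|c_i|\lesssim\sum_{k\le i}p^{i-k}|a_k|$, and
$$c_i^2m_i\lesssim\sum_{k\le i}|a_k|^2m_k\lesssim Q_\mu(f).$$
With (18), this proves (17). ∎

## Appendix E. The Upper Bound in Theorem 5

Constants here are absolute. Put $\zeta=\rho e^{i\alpha}$ and
$$\Lambda=\operatorname{diag}(\Lambda_k),\qquad\Lambda_k=\max_\pm|1-\zeta e^{\pm i\theta_k}|^{-2}.$$
Let $\Sigma$ be the covariance matrix of the DCT coefficients. We prove
$$(1-\rho)\Lambda\lesssim\Sigma\preceq4\Lambda,\qquad\Sigma_{kk}\lesssim(1-\rho)\Lambda_k,\tag{20}$$
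where the first two comparisons are between quadratic forms. It follows that $\Sigma_{kk}\asymp(1-\rho)\Lambda_k$. The eigenvalues of $R$ then lie in $[c,C/(1-\rho)]$, as required.

*Upper comparison.* For $y\in\mathbb C^p$, with $T^+_\alpha$ as in Appendix B,
$$\mathcal E:=y^*(T_\alpha^+)^{-1}y=|y_1|^2+\frac1{1-\rho^2}\sum_{t<p}|y_{t+1}-\zeta y_t|^2 .$$
Also $|y_p|^2\le\mathcal E$, since $T_\alpha^+$ has unit diagonal. So the $p+1$ coefficients of $(1-\zeta e^{i\theta})\hat y$ have squared norm at most $2\mathcal E$. Discrete Parseval gives
$$\sum_{-p<k\le p}|1-\zeta e^{i\theta_k}|^2|\hat y(\theta_k)|^2\le4p\,\mathcal E .$$
For $k\ge1$ we have $|\mathbf c_k^\top y|^2\le(|\hat y(\theta_k)|^2+|\hat y(-\theta_k)|^2)/p$, and $|\mathbf c_0^\top y|^2=|\hat y(0)|^2/p$. Thus $\sum_k|\mathbf c_k^\top y|^2/\Lambda_k\le4\mathcal E$. Inverting this inequality and averaging over $\pm\alpha$ gives $\Sigma\preceq4\Lambda$.

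*Lower comparison.* For real $v$, put $F=\hat v/(1-\zeta e^{i\theta})$. Then
$$Q_{\mu_{\rho,\alpha}}(v)=(1-\rho^2)\|F\|_{H^2}^2 .$$
From index $p$ onward, the coefficients of $F$ are geometric with ratio $\zeta$. Since $\rho^{2p}\le e^{-2}$, summing the coefficients modulo $2p$ increases their Euclidean norm by at most a constant factor. Discrete Parseval gives $\sum_{-p<k\le p}|F(\theta_k)|^2\lesssim p\|F\|_{H^2}^2$.

Since $|\mathbf c_k^\top v|^2\le2|\hat v(\pm\theta_k)|^2/p$, we obtain $\sum_k\Lambda_k|\mathbf c_k^\top v|^2\lesssim\|F\|_{H^2}^2$. This is the first comparison in (20).

*Diagonal entries.* Let $P_\varrho$ be the Poisson kernel. The geometric sum formula gives
$$|\hat{\mathbf c}_k(\theta)|^2\lesssim\sum_\pm P_{1-1/p}(\theta\pm\theta_k).$$
The density of $\mu_{\rho,\alpha}$ is $\frac12\sum_\pm P_\rho(\theta\pm\alpha)$. By the semigroup property, and because $1-\rho\le1-\rho(1-1/p)\le2(1-\rho)$,
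$$\Sigma_{kk}\lesssim\sum_\pm P_{\rho(1-1/p)}(\alpha\pm\theta_k)\lesssim\sum_\pm P_\rho(\alpha\pm\theta_k)\lesssim(1-\rho)\Lambda_k .$$
This completes (20). ∎
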